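# A Short Proof of the Equivalence Between the Kurdyka–Łojasiewicz Inequality and Moderate Error Bounds for Convex Functions on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cruz Neto, Melo, Sousa and Souza proved that, for a convex function on a Hadamard manifold, a Kurdyka–Łojasiewicz (KL) inequality on a ball centered at a minimizer implies an error bound on the same ball. They also proved the converse, up to a constant, for residual functions with moderate behavior. This paper gives a short proof of their theorem, with the same hypotheses and constants. The proof minimizes one auxiliary function and takes one derivative in a real variable. It uses no subgradient curves, iterative schemes, metric slopes or subdifferential calculus. Adding a barrier term extends the theorem to real-valued convex functions on complete finite-dimensional Riemannian manifolds of arbitrary curvature.

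**Keywords** Kurdyka–Łojasiewicz inequality · Error bounds · Convex functions · Smooth penalization · Hadamard manifolds

**Mathematics Subject Classification** 49J52 · 90C25 · 90C30

## 1 Introduction

The gradient inequality of Łojasiewicz [15] and its generalization by Kurdyka [14] bound the size of the gradient of a function from below in terms of its values. Error bounds, which go back to Hoffman [11], use those values to bound the distance to the solution set from above. Both properties yield convergence rates for descent methods, so it is useful to pass from one to the other with explicit constants.

Bolte et al. [4, Theorem 5] did this for convex functions on Hilbert spaces. Suppose that $\min f=0$. They showed that the KL inequality with desingularizing function $\varphi$, on a ball centered at a minimizer, gives the bound $\operatorname{dist}(\cdot,\operatorname{argmin} f)\le\varphi\circ f$ on that ball. The converse holds up to a constant if $\varphi$ has moderate behavior. Cruz Neto et al. [6, Theorem 4.1] established this theorem on Hadamard manifolds, without requiring $\varphi$ to be concave.

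The converse follows at once from the subgradient inequality. The work lies in deriving the error bound, and three approaches to this implication are available.

The first, followed in [4, 6], estimates the length of a subgradient curve. On Hadamard manifolds it rests on the theory of gradient flows in CAT(0) spaces. One must identify the velocity of the curve, differentiate $f$ along it and know that it converges to a minimizer; see [6, Sect. 3 and Proposition 4.1].

The second is due to Jin [13, Theorem 2.1], who obtained a more elementary proof in Hilbert spaces from the proximal point method. It invokes the convergence theorem for that method, sums a recursive estimate for the step lengths and lets the proximal parameter tend to zero. The estimate uses the concavity of $\varphi$, and the bound is stated with $2\varphi$ in place of $\varphi$.

The third applies Ekeland's principle [8] to $\varphi\circ f$ and works in complete metric spaces; see Ioffe [12], Azé and Corvellec [1, 2] and Bolte et al. [3]. Its hypothesis concerns the metric slope. To use it here, one also needs a chain rule for slopes and the equality between the slope and the least norm of a subgradient, which in [6, Corollary 3.2] is obtained from the flow. Moreover, the general local result gives the bound on a ball of half the radius; see [16, Corollary 11] and [7, Theorem 3.2].

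The aim of this paper is to prove [6, Theorem 4.1] directly. Given a point $x$ and $\varepsilon>0$, we minimize

$$
z\longmapsto \varphi(f(z))+\sqrt{\varepsilon^2+d^2(x,z)}.
$$

If $f$ were positive at the minimum point $y$, a positive multiple of $\exp_y^{-1}x$ would be a subgradient of $f$ at $y$. The direction of this vector places $y$ in the ball where the KL inequality is assumed, and its length violates that inequality. Hence $y$ minimizes $f$, and the error bound follows.

The third approach is the closest to ours, and we take from it the idea of penalizing $\varphi\circ f$ by the distance to $x$. Hiriart-Urruty [10] observed that in finite dimension a plain minimization can replace Ekeland's principle. The use of smooth perturbations is familiar from Borwein and Preiss [5]. The angle argument that locates $y$ is the usual one for the Fejér property of a proximal step; see Ferreira and Oliveira [9]. Our contribution is to combine these ideas so that one explicit subgradient gives both the exact constant and the full radius.

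The results of the paper are the following:

- We prove [6, Theorem 4.1] in full, using only the continuity of convex functions and textbook facts about the Riemannian distance. The results of [6] on subgradient curves are neither used nor reproved;
- We show that the theorem holds for real-valued convex functions on every complete, connected, finite-dimensional Riemannian manifold.

Section 2 fixes the notation and lists the facts we use. Section 3 contains the proof, and Sect. 4 removes the curvature assumption. Section 5 concludes.

## 2 Notation and Basic Concepts

The facts recalled here are standard; see Sakai [17] and Udriste [18].

### 2.1 Hadamard Manifolds

Until Sect. 4, $M$ is a Hadamard manifold, that is, a complete, simply connected, finite-dimensional Riemannian manifold of non-positive sectional curvature. Its distance is $d$, and $B(x,\rho)$ is the open ball of center $x$ and radius $\rho$.

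Closed bounded subsets of $M$ are compact. Each map $\exp_y:T_yM\to M$ is a diffeomorphism, and $\|\exp_y^{-1}x\|=d(x,y)$. For every $x\in M$, the function $d^2(x,\cdot)$ is smooth, with

$$
\operatorname{grad} d^2(x,\cdot)(y)=-2\exp_y^{-1}x. \tag{1}
$$

For all $x,y,z\in M$, the law of cosines holds as the inequality

$$
d^2(x,z)\ge d^2(x,y)+d^2(y,z)-2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle. \tag{2}
$$

### 2.2 Convex and Desingularizing Functions

A function $f:M\to\mathbb R$ is convex if $f\circ\gamma$ is convex for every geodesic $\gamma$. Such a function is continuous. Its subdifferential $\partial f(y)$ consists of the vectors $v\in T_yM$ satisfying

$$
f(z)\ge f(y)+\langle v,\exp_y^{-1}z\rangle,\qquad\forall z\in M. \tag{3}
$$

As in [6], we write $\|\partial^0f(y)\|=\inf\{\|v\|:v\in\partial f(y)\}$ and $M^*=\operatorname{argmin}f$. We abbreviate $\{z\in M:f(z)<r\}$ to $[f<r]$, and similarly for other inequalities.

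For $r\in(0,+\infty]$, the class $K(0,r)$ consists of the continuous functions $\varphi:[0,r)\to\mathbb R_+$ that vanish at $0$ and are of class $C^1$ on $(0,r)$, with $\varphi'>0$. Such a function has moderate behavior if, for some $c>0$, one has $s\varphi'(s)\ge c\varphi(s)$ on $(0,r)$.

## 3 KL Inequality and Error Bounds on Hadamard Manifolds

The following theorem is due to Cruz Neto et al. [6, Theorem 4.1]. We make explicit the normalization $\min f=0$ used in their proof. The argument for item (ii) is that of [4, 6] and is included for completeness.

**Theorem 3.1** *Let $M$ be a Hadamard manifold and let $f:M\to\mathbb R$ be convex, with $\min f=0$. Take $\bar x\in M^*$, $\rho>0$, $c>0$ and $\varphi\in K(0,r)$, and put $U=[0<f<r]\cap B(\bar x,\rho)$.*

(i) *If $\varphi'(f(x))\|\partial^0f(x)\|\ge1$ for all $x\in U$, then*

$$
\operatorname{dist}(x,M^*)\le\varphi(f(x)),\qquad\forall x\in U.
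$$

(ii) *If $s\varphi'(s)\ge c\varphi(s)$ for all $s\in(0,r)$ and $\operatorname{dist}(x,M^*)\le\varphi(f(x))$ for all $x\in U$, then*

$$
\varphi'(f(x))\|\partial^0f(x)\|\ge c,\qquad\forall x\in U.
$$

**Proof** (i) Fix $x\in U$ and $\varepsilon>0$. For $z\in[f<r]$, define

$$
h(z)=\sqrt{\varepsilon^2+d^2(x,z)},\qquad F(z)=\varphi(f(z))+h(z).
$$

Since $F$ is continuous and $F\ge d(x,\cdot)$, it attains its minimum over the closed set $[f\le f(x)]$ at some point $y$. On the rest of $[f<r]$ we have $F>F(x)$, so $y$ minimizes $F$ over all of $[f<r]$. Moreover,

$$
d(x,y)\le F(y)\le F(x)=\varphi(f(x))+\varepsilon .
$$

As $\varepsilon$ is arbitrary, it suffices to show that $f(y)=0$.

Suppose that $f(y)>0$, and set

$$
a=\varphi'(f(y))>0,\qquad v=\frac{\exp_y^{-1}x}{a\,h(y)}.
$$

By (1), $\operatorname{grad}h(y)=-av$. Take any $z\in M$ and let $\gamma(t)=\exp_y(t\exp_y^{-1}z)$. For small $t\ge0$, convexity gives $f(\gamma(t))\le f(y)+t(f(z)-f(y))<r$. Since $\varphi$ is increasing,

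$$
F(y)\le F(\gamma(t))\le\varphi\big(f(y)+t(f(z)-f(y))\big)+h(\gamma(t)).
$$

The right-hand side equals $F(y)$ at $t=0$, so its derivative there is non-negative:

$$
a\,(f(z)-f(y))-a\,\langle v,\exp_y^{-1}z\rangle\ge0. \tag{4}
$$

Thus $v\in\partial f(y)$.

Taking $z=\bar x$ in (4) gives $\langle\exp_y^{-1}x,\exp_y^{-1}\bar x\rangle<0$, and then (2) gives $d(y,\bar x)\le d(x,\bar x)$. Hence $y\in U$, and the KL inequality at $y$ yields the contradiction

$$
1\le a\|v\|=\frac{d(x,y)}{\sqrt{\varepsilon^2+d^2(x,y)}}<1 .
$$

(ii) Let $x\in U$ and $v\in\partial f(x)$. By (3), $f(x)\le\|v\|\,d(x,p)$ for every $p\in M^*$. Therefore,

$$
f(x)\le\|v\|\operatorname{dist}(x,M^*)\le\|v\|\,\varphi(f(x))\le\frac1c\,\|v\|\,f(x)\,\varphi'(f(x)).
$$

Divide by $f(x)>0$ and take the infimum over $v$. □

**Remark 3.1** The same proof applies to a proper, lower semicontinuous, convex function on a Hilbert space, with $\exp_y^{-1}z=z-y$ and $\inf\emptyset=+\infty$. The point $y$ exists because $F$ is coercive and weakly lower semicontinuous on the weakly closed set $[f\le f(x)]$. Points $z$ with $f(z)=+\infty$ satisfy (3) trivially, and nothing else changes. This recovers [4, Theorem 5] and [13, Theorem 2.1], without concavity of $\varphi$ and without the factor $2$ in the latter.

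The next example shows that item (i) fails without convexity. Thus no error bound theorem valid for all continuous functions can give the conclusion on the whole set $U$.

**Example 3.1** On $M=\mathbb R$, let $f(x)=\min\{|x|,\,1+|x-5|\}$, so that $M^*=\{0\}$. Take $\bar x=0$, $\rho=5$, $r=3$ and $\varphi(s)=s$. Then $U=(-3,0)\cup(0,3)\cup(3,5)$, and $f$ is smooth on $U$ with $|f'|=1$. However, $\operatorname{dist}(4,M^*)=4>2=\varphi(f(4))$.

## 4 Extension to Complete Riemannian Manifolds

This section is not needed for Theorem 3.1. Let $M$ now be any complete, connected, finite-dimensional Riemannian manifold. Closed bounded sets are still compact, and real-valued convex functions are still continuous. Since $\exp_y$ need not be invertible, we write the definition of $v\in\partial f(y)$ as

$$
f(\exp_yw)\ge f(y)+\langle v,w\rangle,\qquad\forall w\in T_yM. \tag{5}
$$

On a Hadamard manifold this is the same as (3).

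Given $y,p\in M$, the Hopf–Rinow theorem provides $u\in T_yM$ with $\exp_yu=p$ and $\|u\|=d(y,p)$. We call $u$ a minimal vector from $y$ to $p$. In place of (1) we have, for every $w\in T_yM$,

$$
d^2(p,\exp_y(tw))\le d^2(p,y)-2t\langle u,w\rangle+o(t),\qquad t\to0^+. \tag{6}
$$

Indeed, take a smooth variation $\sigma_t$ of the geodesic $\sigma_0(s)=\exp_y(su)$, $s\in[0,1]$, with $\sigma_t(0)=\exp_y(tw)$ and $\sigma_t(1)=p$. The left-hand side of (6) is at most $E(t)=\int_0^1\|\sigma_t'(s)\|^2\,ds$. Here $E(0)=d^2(p,y)$, and $E'(0)=-2\langle u,w\rangle$ by the first variation formula.

Inequality (2) served only to keep $y$ in the ball. In the next proof, a barrier term does this instead.

**Theorem 4.1** *Let $M$ be a complete, connected, finite-dimensional Riemannian manifold and let $f:M\to\mathbb R$ be convex, with $\min f=0$. Then, with $\bar x,\rho,c,\varphi$ and $U$ as in Theorem 3.1 and $\partial f$ defined by (5), both assertions of Theorem 3.1 hold.*

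**Proof** For item (ii), apply (5) to a minimal vector from $x$ to $p\in M^*$. This gives $f(x)\le\|v\|\,d(x,p)$ for $v\in\partial f(x)$, and we conclude as before.

For item (i), fix $x\in U$ and $r'\in(f(x),r)$. With $h$ as before, define on the open set $D=[f<r]\cap B(\bar x,\rho)$ the function

$$
G(z)=\varphi(f(z))+h(z)+\frac{\varepsilon}{\rho^2-d^2(\bar x,z)}.
$$

Since $G(x)\to\varphi(f(x))$ as $\varepsilon\to0^+$, we may assume that $G(x)<\varphi(r')$. Every $z\in D$ with $G(z)\le G(x)$ then satisfies

$$
f(z)\le r',\qquad d^2(\bar x,z)\le\rho^2-\frac{\varepsilon}{\varphi(r')}.
$$

These two inequalities define a compact subset of $D$, so $G$ has a minimizer $y\in D$. As $d(x,y)\le G(y)\le G(x)$, it again suffices to show that $f(y)=0$.

Suppose that $f(y)>0$, so that $y\in U$. Let $u$ and $\bar u$ be minimal vectors from $y$ to $x$ and to $\bar x$, respectively, and set

$$
a=\varphi'(f(y)),\qquad\beta=\frac{2\varepsilon}{(\rho^2-d^2(\bar x,y))^2},\qquad v=\frac1a\Big(\frac{u}{h(y)}+\beta\bar u\Big).
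$$

The three terms of $G$ are increasing differentiable functions of $f$, $d^2(x,\cdot)$ and $d^2(\bar x,\cdot)$, respectively. Hence convexity and (6) give, for every $w\in T_yM$ and as $t\to0^+$,

$$
0\le G(\exp_y(tw))-G(y)\le ta\big(f(\exp_yw)-f(y)-\langle v,w\rangle\big)+o(t).
$$

Thus $v\in\partial f(y)$. Taking $w=\bar u$ in (5) gives $\langle v,\bar u\rangle\le-f(y)<0$, and so

$$
a\|v\|^2=\frac{\langle v,u\rangle}{h(y)}+\beta\langle v,\bar u\rangle<\|v\|.
$$

Therefore $a\|v\|<1$, which contradicts the KL inequality at $y$. □

## 5 Conclusion

For a convex function on a Hadamard manifold, we have derived the error bound from the KL inequality by minimizing the sum of $\varphi\circ f$ and a smoothed distance. The smoothing makes the penalty differentiable with gradient of norm less than one, so the optimality condition produces an explicit subgradient. This proves the theorem of Cruz Neto et al. [6] with its original ball and constants, independently of the theory of differential inclusions. With a barrier term, the argument covers real-valued convex functions on complete finite-dimensional Riemannian manifolds of any curvature.
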